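# A Short Proof of Global Exponential Convergence of the Chang–Lee Observer for Gyro Bias and Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Lee proved that their observer for attitude and constant gyro bias converges globally and exponentially for all positive gains, provided that the angular velocity is bounded and the measurement is a constant invertible matrix times the attitude. We give a short, self-contained proof of this theorem with explicit constants. One product rule, integrated over a unit time interval, shows that the error energy loses a fixed fraction of its value on that interval. The proof needs no strict Lyapunov function, no small parameter, and no general stability theorem.

*Keywords:* Attitude estimation, gyro bias, exponential convergence, energy identity, modulating function

## 1. INTRODUCTION

A vehicle that obtains its attitude from a rate gyro and vector sensors must also identify the offset of the gyro. The standard model is

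$$\dot R=R\hat\Omega,\qquad \Omega_{\rm m}=\Omega+b,\qquad \dot b=0, \tag{1}$$

where $R\in\mathrm{SO}(3)$ is the attitude, $\Omega\in\mathbb R^3$ the body angular velocity, $\Omega_{\rm m}$ the gyro reading, and $b$ the bias. For topological reasons, continuous observers on $\mathrm{SO}(3)$, such as those of Mahony et al. (2008), cannot converge globally. Observers in Euclidean space can (Batista et al., 2012; Martin and Sarras, 2017). Chang and Lee (2018) designed one on $\mathbb R^{3\times3}\times\mathbb R^3$ and proved that it converges globally and exponentially. The purpose of this paper is to simplify the proof of their theorem.

The difficulty is that the dissipation of the natural error energy involves the attitude error but not the bias error. One family of arguments repairs the energy by adding a small cross term, which is then tuned so that several quadratic forms are positive definite at once. This is the route of Chang and Lee (2018) and of the extension to matrix Lie groups by Chang (2021).

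A second family keeps the energy and appeals to general theory. In adaptive control, the tools are persistent excitation and uniform observability (Morgan and Narendra, 1977; Anderson, 1977; Sastry and Bodson, 1989); see Berkane (2026) for recent observability criteria. For a closely related observer, Shanbhag and Chang (2024) use Barbalat's lemma and a stability theorem for linear systems.

We also keep the energy, but replace the general theory with one identity. After multiplication by the inverse of the measured matrix, the error system is a double integrator whose position and forcing terms are all bounded by a multiple of the attitude error. Integration against two cubic polynomials then bounds the whole state by the energy that has been dissipated.

The ingredients have earlier sources. Comparing the energy with its dissipation over a time window is the classical observability principle (Anderson, 1977; Haraux, 1989). Weights that remove unknown initial values are the modulating functions of Shinbrot (1957), which Pin et al. (2019), among others, use to design deadbeat observers. The change of variable appears in Chang (2021, proof of Theorem II.15 in the arXiv version), within a cross-term argument for a variant of the observer. The contribution here is the short proof that results from combining them.

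## 2. MAIN RESULTS

Notation and elementary matrix facts are collected in the Appendix. The setting is that of Chang and Lee (2018).

**Assumption 2.1.** The signal $A=FR$ is measured, where $F\in\mathbb R^{3\times3}$ is constant and invertible.

**Assumption 2.2.** The signal $\Omega_{\rm m}=\Omega+b$ is measured, where $b$ is unknown.

**Assumption 2.3.** The bias $b$ is constant and $\sup_{t\ge0}\|\Omega(t)\|<\infty$.

Their observer, with state $(\bar A,\bar b)\in\mathbb R^{3\times3}\times\mathbb R^3$, is

$$\dot{\bar A}=\bar A\hat\Omega_{\rm m}-A\hat{\bar b}+k_P(A-\bar A),\qquad \dot{\bar b}=k_I\,\mathrm{Skew}(A^T\bar A)^\vee. \tag{2}$$

It is affine in its state, so solutions exist for all $t\ge0$. The function $\Omega$ need only be measurable, in which case relations involving derivatives hold almost everywhere.

**Theorem 2.4** (Chang and Lee, 2018). *Suppose that Assumptions 2.1–2.3 hold, and let $k_P,k_I>0$ be arbitrary. Then there are $a,C>0$ such that, from every initial state of (2), the errors $E_A=A-\bar A$ and $e_b=b-\bar b$ satisfy*

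$$\|E_A(t)\|+\|e_b(t)\|\le C\big(\|E_A(0)\|+\|e_b(0)\|\big)e^{-at},\qquad t\ge0. \tag{3}$$

*The constants depend only on $F$, the gains, and upper bounds for $\|\Omega\|$ and $\|b\|$.*

**Proof.** Write $E=E_A$, $B=\hat e_b$, and $Y=A^{-1}E$. Since $\dot A=A\hat\Omega$, $\frac{d}{dt}A^{-1}=-\hat\Omega A^{-1}$, and $\mathrm{Skew}(A^TA)=0$, we obtain from (2)

$$\begin{aligned}
\dot E&=E\hat\Omega_{\rm m}-AB-k_PE,\\
\dot B&=k_I\,\mathrm{Skew}(A^TE),\\
\dot Y+B&=Y\hat\Omega_{\rm m}-\hat\Omega Y-k_PY.
\end{aligned}\tag{4}$$

The matrices $\hat\Omega_{\rm m}$ and $B$ are skew-symmetric, so $\langle E,E\hat\Omega_{\rm m}\rangle=0$ and $\langle E,AB\rangle=\langle \mathrm{Skew}(A^TE),B\rangle$. Hence the energy $W=\|E\|^2+\|B\|^2/k_I$ satisfies

$$\dot W=-2k_P\|E\|^2. \tag{5}$$

Because $\|A\|=\|F\|$ and $\|A^{-1}\|=\|F^{-1}\|$, the last two lines of (4) give

$$\|\dot B\|+\|\dot Y+B\|+\|Y\|\le M\|E\|, \tag{6}$$

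where $M$ is any constant upper bound for

$$m(t)=k_I\|F\|+\big(1+k_P+\|\hat\Omega(t)\|+\|\hat\Omega_{\rm m}(t)\|\big)\|F^{-1}\|.$$

The three quantities in (6) are exactly those in the product rule

$$\frac{d}{dt}\big(pB+\dot p\,Y\big)=p\,\dot B+\dot p\,(\dot Y+B)+\ddot p\,Y, \tag{7}$$

which holds for any smooth scalar function $p$. Fix an integer $n\ge0$, put $\tau=t-n$, and take in turn

$$p=3\tau^2-2\tau^3\qquad\text{and}\qquad p=\tau^3-\tau^2.$$

At $t=n$, both choices have $(p,\dot p)=(0,0)$. At $t=n+1$, they have $(p,\dot p)=(1,0)$ and $(0,1)$, respectively. In between, $|p|,|\dot p|,|\ddot p|\le6$. Integrating (7) and using (6), we get

$$\|B(n+1)\|,\ \|Y(n+1)\|\ \le\ 6M\int_n^{n+1}\|E\|\,dt. \tag{8}$$

By $\|E\|\le\|F\|\|Y\|$, the Cauchy–Schwarz inequality, and (5),

$$W(n+1)\le36M^2\Big(\|F\|^2+\frac1{k_I}\Big)\int_n^{n+1}\|E\|^2dt=K\big(W(n)-W(n+1)\big), \tag{9}$$

where $K=18M^2(\|F\|^2+1/k_I)/k_P$. Thus $W(n+1)\le e^{-2a}W(n)$ with $a=\frac12\log(1+1/K)$. As $W$ is nonincreasing, $W(t)\le e^{-2a(t-1)}W(0)$ for all $t\ge0$. Since $W=\|E_A\|^2+(2/k_I)\|e_b\|^2$, taking square roots and using (A.2) gives (3) with $C=e^a(k_I+2)/\sqrt{2k_I}$. ∎

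The attitude estimate $F^{-1}\bar A$ converges at the same rate, because $R-F^{-1}\bar A=F^{-1}E_A$. The rest of this section records by-products of the proof. The first allows unbounded angular velocities.

**Corollary 2.5.** *Suppose that Assumptions 2.1 and 2.2 hold, $b$ is constant, $k_P,k_I>0$, and $J_n=\int_n^{n+1}\|\Omega\|^2dt$ is finite for every integer $n\ge0$.*

1. *If $\sup_nJ_n<\infty$, then (3) holds with some $a,C>0$ independent of the initial state.*
2. *If $\sum_n(1+J_n)^{-1}=\infty$, then $(E_A,e_b)\to0$ from every initial state. This includes the case $\sup_{t\ge0}\|\Omega(t)\|/\sqrt{1+t}<\infty$.*

**Proof.** Keep $m(t)$ under the integral in (8). The Cauchy–Schwarz inequality then gives (9) with $\int_n^{n+1}m^2dt$ in place of $M^2$. The resulting constant $K_n$ satisfies $1+K_n\le c(1+J_n)$ for some $c>0$ independent of $n$ and of the initial state. Therefore

$$W(n+1)\le\Big(1-\frac1{1+K_n}\Big)W(n)\le\exp\Big(-\frac1{c(1+J_n)}\Big)W(n).$$

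Both statements follow by iteration and the monotonicity of $W$. ∎

For related results on convergence of adaptive systems without persistent excitation, see Barabanov and Ortega (2017).

**Remark 2.6.** Under the assumptions of Theorem 2.4, inequality (6) also supplies a strict Lyapunov function, should one be wanted. Let $Z=B+Y$, which corresponds to $p=e^t$ in (7). Then $\|\dot Z+Z\|\le M\|E\|$, and squaring gives $\frac{d}{dt}\|Z\|^2+\|Z\|^2\le M^2\|E\|^2$. By (5),

$$V=\|Z\|^2+\frac{M^2+1}{2k_P}\,W\qquad\text{satisfies}\qquad\dot V\le-\|Z\|^2-\|E\|^2.$$

Both $V$ and $\|Z\|^2+\|E\|^2$ lie between constant positive multiples of $W$, since $\|Z-B\|\le\|F^{-1}\|\|E\|$. This $V$ is a completed-square relative of the cross-term functions in Chang (2021). Changes of variable that mix state and parameter errors are also known in adaptive control (Panteley et al., 2001).

**Remark 2.7.** Under the same assumptions, the proof covers two variants of (2).

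1. Chang and Lee (2018) also propose $\dot{\bar b}=k_I\mathrm{Skew}(A^{-1}\bar A)^\vee$. Then $\dot B=k_I\mathrm{Skew}(Y)$, and the energy $\|Y\|^2+\|B\|^2/k_I$ has derivative $-2k_P\|Y\|^2$. Steps (6)–(9) hold with $Y$ in place of $E$ and with different constants.
2. On $\mathrm{SO}(3)$, the observer of Shanbhag and Chang (2024) is (2) with $A\hat\Omega_{\rm m}$ in place of $\bar A\hat\Omega_{\rm m}$. This deletes the terms containing $\hat\Omega_{\rm m}$ from (4), and (5)–(9) hold unchanged.

## 3. COMPARISON WITH EARLIER PROOFS

The proof of Chang and Lee (2018) works with $\frac12W+\epsilon\langle E_A,A\hat e_b\rangle$. In addition to the calculation behind (5), it requires:

- two smallness conditions on $\epsilon$;
- three auxiliary quadratic forms, each of which must be positive definite;
- two comparison constants between these forms;
- a term-by-term estimate of the derivative of the cross term, including an eigenvalue bound.

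Chang (2021) has the same structure. All of these steps serve to control the mixed product $\|E_A\|\|e_b\|$. No such product arises in (6)–(9), so nothing has to be balanced, and any finite value of $K$ proves the theorem.

The classical observability route, as presented by Sastry and Bodson (1989, Chapter 2), passes through a Gramian, the invariance of uniform observability under output injection, and a lemma on filtering persistently exciting signals. Here the identity (7) does the work of all three.

The argument of Shanbhag and Chang (2024) for their observer differentiates both the energy and the error twice, applies Barbalat's lemma twice, and cites the equivalence of uniform asymptotic and exponential stability for linear systems. It gives no rate. It also infers uniformity from the fact that the energy has no explicit time dependence. That step needs a further argument, as $\dot x=-x/(1+t)$ with energy $x^2$ shows. In the present proof the errors are differentiated only once, and uniformity is immediate because $K$ does not depend on $n$.

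## 4. CONCLUSION

The convergence theorem of Chang and Lee follows, under its original assumptions and with explicit constants, from the energy identity and one product rule. The same calculation gives exponential convergence when the mean square of the angular velocity over unit intervals is bounded. We have not optimized the constants; other window lengths and weights may improve them.

## Appendix A. MATHEMATICAL PRELIMINARIES

We use the inner product $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$ and its norm for both matrices and vectors. The norm is unchanged by transposition and by multiplication with a rotation matrix. The Cauchy–Schwarz inequality, applied to each entry of $PQ$, gives $\|PQ\|\le\|P\|\|Q\|$.

For $x\in\mathbb R^3$, the skew-symmetric matrix $\hat x$ is defined by $\hat xy=x\times y$, and $\vee$ denotes the inverse of $x\mapsto\hat x$. Each component of $x$ occurs twice in $\hat x$ up to sign, so $\|\hat x\|^2=2\|x\|^2$.

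Let $\mathrm{Skew}(P)=\frac12(P-P^T)$. The triangle inequality gives $\|\mathrm{Skew}(P)\|\le\|P\|$. If $S$ is skew-symmetric, then $\langle X^T,S\rangle=-\langle X,S\rangle$ for every $X$, and so

$$\langle P,QS\rangle=\langle Q^TP,S\rangle=\langle\mathrm{Skew}(Q^TP),S\rangle. \tag{A.1}$$

The cases $P=Q=E$ and $(P,Q)=(E,A)$ are the two identities used for (5).

Finally, for $u,v\ge0$ and $\kappa>0$,

$$\frac{(u+v)^2}{1+1/\kappa}\le u^2+\kappa v^2\le(1+\kappa)(u+v)^2. \tag{A.2}$$

The first inequality is Cauchy–Schwarz, and the second follows from $u,v\le u+v$. The proof of Theorem 2.4 uses it with $\kappa=2/k_I$.
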